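# The Minimax Remainder in Aggregated Expectile Regression: A Two-Thirds Rate and a Conflict between Two Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Zou proved two oracle inequalities in expectation for aggregated expectile regression, one in prediction risk and one in squared loss. We determine how far this pair can be improved. We consider a fixed level $\tau\ne1/2$, $M$ fixed bounded candidates, and $n$ observations with a bounded conditional expectile and a conditionally sub-exponential response. We find the order of the minimax squared-loss remainder for all $n$, all $M$ and every leading constant in $[0,\kappa+1]$, where $\kappa=1/\{4\tau(1-\tau)\}$. At the constant $\kappa$, below which the remainder cannot vanish, its order is $M/n$ for $M\le n^{1/3}$ and $\min[1,\{\log(\mathrm eM/n^{1/3})/n\}^{2/3}]$ otherwise. Moreover, when $M$ and $n/\log M$ are large, the two inequalities cannot both be optimal. A prediction-risk remainder of order $(\log M)/n$ forces a squared-loss remainder of order at least $\{(\log M)/n\}^{1/2}$ at the constant $\kappa$. We find the trade-off curve between the two remainders and attain it by a penalized fit at a slightly shifted expectile level.

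*Keywords:* Expectile regression, Minimax lower bound, Model aggregation, Oracle inequality.

## 1 Introduction

The conditional $\tau$th expectile $e_\tau$ of a response $Y$ given covariates $\mathbf X$ (Newey and Powell, 1987) minimizes the prediction risk
$$R(f)=\mathbb E\Psi_\tau(Y-f(\mathbf X)),\qquad \Psi_\tau(u)=|\tau-I(u<0)|u^2 .$$
An estimate $f$ can be judged by $R(f)$ or by its squared loss $\|f-e_\tau\|^2=\mathbb E\{f(\mathbf X)-e_\tau(\mathbf X)\}^2$. At $\tau=1/2$ the two criteria rank estimates in the same way. At other levels they need not.

Gu and Zou (2019) combined candidate estimates $f_1,\dots,f_M$ by the exponential weighting of Yang (2001) and Catoni (2004). With $n$ evaluation observations, equal prior weights and a suitable tuning constant, their aggregate satisfies
$$\mathbb ER(\hat f)\le\min_jR(f_j)+O\Big(\frac{\log M}n\Big),\tag{1}$$
$$\mathbb E\|\hat f-e_\tau\|^2\le\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)}\min_j\|f_j-e_\tau\|^2+O\Big(\frac{\log M}n\Big).\tag{2}$$

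Inequalities of type (1) are well understood. Their rate is optimal in mean regression (Tsybakov, 2003). For bounded, Lipschitz and strongly convex losses, it is attained in deviation by $Q$-aggregation (Lecué and Rigollet, 2014) and in expectation by exponential weights without time averaging (Høgsgaard, Rebeschini and Wegel, 2026). Converting such results to squared loss through the curvature of $\Psi_\tau$ gives the constant in (2) again.

Best possible leading constants have been studied for density estimation in total variation (Bousquet, Kane and Moran, 2019; Aamand et al., 2025). For expectiles, we know of no published result on the price, in either remainder, of lowering the constant in (2).

This article determines that price for bounded candidates and sub-exponential responses. The answer is organized around
$$\kappa=\frac1{4\tau(1-\tau)} .$$
This is the Kantorovich constant for weights between $\tau$ and $1-\tau$, familiar from the efficiency of least squares (Bloomfield and Watson, 1975). To describe the answer simply, suppose that $\tau\ne1/2$ and $\log M\le n\le M$, and put $w=\{(\log M)/n\}^{1/3}$. With leading constant $\kappa+\epsilon$ in (2), the best possible remainder has order
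$$\epsilon^2\ \ (-\kappa\le\epsilon\le-w),\qquad\Big(\frac{\log M}n\Big)^{2/3}\ \ (|\epsilon|\le w),\qquad\frac{\log M}{n\epsilon}\ \ (w\le\epsilon\le1).$$
At the constant $\kappa$, the remainder $s$ in (1) and the remainder $r$ in (2) also compete. As $s$ increases from order $w^3$ to order $w^2$, the best possible $r$ follows the curve
$$r\sqrt s\asymp\frac{\log M}n .$$
Neither the exponent $2/3$ nor this conflict occurs at $\tau=1/2$.

Section 2 presents the aggregate and its oracle inequalities. Section 3 gives the example behind the lower bounds, the minimax remainder for all $n$ and $M$, and the trade-off curve. All proofs are in the appendix.

## 2 Aggregation at a Shifted Expectile Level

### 2.1 Setup and notation

Fix $\tau\in(0,1)$ with $\tau\neq1/2$, and put $\beta=|2\tau-1|$, so that $\kappa=1/(1-\beta^2)$. Let $n\ge1$ and $M\ge2$. We observe $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$ with law $P$, and are given functions $f_1,\dots,f_M$, not necessarily distinct. We assume:

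(A1) $|e_\tau|\le1$ and $|f_j|\le1$ for all $j$.

(A2) $\mathbb E\{\exp(|Y|)\mid\mathbf X\}\le3$ almost surely.

Conditions (C1)–(C3) of Gu and Zou (2019) imply these after conditioning on the training sample and rescaling the response. No assumption is made on the law of $\mathbf X$.

An *aggregate* is any measurable, possibly randomized, rule that maps the sample and the candidates to a function $\hat f$. Its two remainders are
$$S(\hat f)=\sup\Big\{\mathbb ER(\hat f)-\min_jR(f_j)\Big\},$$
$$T_\epsilon(\hat f)=\sup\Big\{\mathbb E\|\hat f-e_\tau\|^2-(\kappa+\epsilon)\min_j\|f_j-e_\tau\|^2\Big\},\qquad\epsilon\ge-\kappa .$$
The suprema run over all laws and candidates satisfying (A1) and (A2).

We write $P_n$ for the empirical measure and $\|\cdot\|_n$ for its $L_2$ norm. For $\theta$ in the probability simplex $\Theta\subset\mathbb R^M$, let $f_\theta=\sum_i\theta_if_i$. Put $x_\pm=\max(\pm x,0)$ and $\mathrm e=\exp(1)$. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$.

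### 2.2 The aggregation algorithm

**Algorithm 1.** The inputs are a shift $\delta\in[0,\beta/2]$ and a penalty level $t\ge0$.

1. Move the level toward one half by setting $\tau'=\tau-\delta\operatorname{sign}(\tau-1/2)$.
2. Choose a measurable minimizer $\hat\theta$ over $\Theta$ of
$$P_n\Psi_{\tau'}(Y-f_\theta)+2t\,\Omega_n(\theta),\qquad\Omega_n(\theta)=\sum_{i=1}^M\theta_i\|f_i-f_\theta\|_n .\tag{3}$$
3. Return $\hat f_{\delta,t}=f_{\hat\theta}$.

The penalty is that of $Q$-aggregation (Dai, Rigollet and Zhang, 2012) with the distances left unsquared. The criterion need not be convex, and we make no claim about computation.

### 2.3 Oracle inequalities

**Theorem 1.** *There is a constant $A$, depending only on $\tau$, with the following property. Either let $\log(\mathrm eM)\le k\le M$ and $t=A\{\log(\mathrm eM/k)/n\}^{1/2}$, or let $k=M$ and $t=0$. Then, for all $0\le\delta\le\beta/2$ and $-\beta\delta/32\le\epsilon\le1$,*
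$$S(\hat f_{\delta,t})\lesssim\frac kn+\delta^2,\qquad T_\epsilon(\hat f_{\delta,t})\lesssim\frac kn+\delta^2+\frac{t^2}{\delta+\epsilon_+},$$
*where the last term is read as zero if $t=0$.*

**Remark 1.** The shift costs $\delta^2$ in both inequalities. In return it acts in the second like an increase of order $\delta$ in the leading constant. Balancing $\delta^2$ against $t^2/\delta$ produces the exponent $2/3$.

**Remark 2.** A change of algorithm is needed to lower the constant in (2). Take $\tau>1/2$, $Y\equiv0$, $f_1\equiv1$ and $f_2\equiv-y$, where $y>0$ and $y^2$ is slightly larger than $(1-\tau)/\tau$. Exponential weighting with a fixed positive tuning constant converges to $f_1$, which has the smaller prediction risk. The squared loss of $f_1$ is $y^{-2}$ times that of $f_2$, and $y^{-2}$ can be arbitrarily close to $\tau/(1-\tau)$.

## 3 Lower Bounds and Minimax Remainders

### 3.1 An example: noise or signal?

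We describe the example for $\tau>1/2$; reflection gives the other case. Choose positive integers $J,N$ with $JN\le M-1$, a mass $0<\alpha\le1/J$, and a tilt $0\le h\le h_0:=\beta/\kappa^2$. Note that $\beta+h_0<1$.

Let $X$ be uniform on $[0,1]$, and let $B_1,\dots,B_J$ be disjoint subintervals of length $\alpha$. Let $r_{i1},\dots,r_{iN}$ be Rademacher functions on $B_i$, extended by zero. Thus they are orthogonal, and each equals $1$ on a subset $B_{ij}^+$ of mass $\alpha/2$ and $-1$ on the rest of $B_i$. The candidates are the functions
$$f_{ij}=-\beta I_{B_{ij}^+}$$
together with $M-JN$ copies of zero.

The response takes the values $\pm1$. A variable of this kind with mean $\mu$ has $\tau$th expectile
$$(\beta+\mu)/(1+\beta\mu).\tag{4}$$
We use three types of law.

- Under $P_0$, $\mathbb E(Y\mid X)=-\beta$. Hence $e_\tau=0$, which is a candidate.
- Under $Q_{ij}$, $\mathbb E(Y\mid X)=-\beta-hr_{ij}(X)$.
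- The law $P_{ij,\omega}$ agrees with $Q_{ij}$ outside $B_{ij}^+$, while $Y=\omega(X)$ on $B_{ij}^+$. Here $\omega$ is constant on each of many small cells, and its values are drawn as independent signs with mean $-\beta-h$.

When the cells are small, a sample from $P_{ij,\omega}$ looks like a sample from $Q_{ij}$, although their expectile functions are very different. Under $P_{ij,\omega}$, the zero function violates the oracle inequality with constant $\kappa$ by an amount of order $\alpha h$. An aggregate that cannot detect the tilt must therefore move away from zero on most blocks, and it pays for this under $P_0$. The next theorem makes the dilemma precise.

**Theorem 2.** *There is $c>0$, depending only on $\tau$, such that every aggregate $\hat f$ has the following properties.*

*(a) For every $\epsilon\ge-\kappa$,*
$$S(\hat f)\ge c\min\Big\{1,\frac{\log(\mathrm eM)}n\Big\},\qquad T_\epsilon(\hat f)\ge c\,\epsilon_-^2+c\min\Big\{1,\frac{\log(\mathrm eM)}n\Big\}.$$

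*(b) For every $0\le\epsilon\le1$ and $\log(\mathrm eM)\le k\le\min(M,n)$,*
$$\min\{S(\hat f),T_\epsilon(\hat f)\}\ge\frac{ck}n\qquad\text{or}\qquad T_\epsilon(\hat f)\ge\frac{c\log(\mathrm eM/k)}{n(\epsilon+\sqrt{k/n})}.$$

**Remark 3.** Gu and Zou require a positive conditional variance. To meet this requirement, replace $Y$ in the example by $(1-\gamma)Y+\gamma\sigma$, where $\sigma$ is an independent symmetric sign and $0<\gamma<1/2$. The standardized errors are then bounded in terms of $\tau$ alone, so their conditions (C1)–(C3) hold. Expectiles move by at most $2\gamma$, and an aggregate applied to the perturbed data is a randomized aggregate for the original data. Letting $\gamma\downarrow0$ gives the same lower bounds over these laws. The example does rely on the absence of smoothness assumptions and of a uniform lower bound on the variance, neither of which they impose.

### 3.2 The minimax remainder

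Define
$$\rho_{n,M}(\epsilon)=\min\left\{1,\ \frac Mn,\ \Big(\frac{\log(\mathrm e+Mn^{-1/3})}n\Big)^{2/3},\ \frac{\log(\mathrm e+M\epsilon)}{n\epsilon}\right\},$$
where the last entry is omitted when $\epsilon\le0$.

**Theorem 3.** *For fixed $\tau\ne1/2$, uniformly in $n\ge1$, $M\ge2$ and $-\kappa\le\epsilon\le1$,*
$$\inf_{\hat f}T_\epsilon(\hat f)\asymp\epsilon_-^2+\rho_{n,M}(\epsilon).$$

**Remark 4.** At the constant $\kappa$, competing with the best of $M\le n^{1/3}$ candidates costs $M/n$. In mean regression this is the cost of competing with their whole linear span (Tsybakov, 2003).

### 3.3 Two remainders: prediction risk or squared loss?

For $\epsilon\ge0$, the aggregate used to prove Theorem 3 has $S\lesssim\rho_{n,M}(\epsilon)$. The next result gives the cost of asking for a smaller prediction-risk remainder.

**Theorem 4.** *There is $C_1\ge1$, depending only on $\tau$, with the following property. Suppose that $0\le\epsilon\le1$, $s\le\rho_{n,M}(\epsilon)$ and $C_1\log(\mathrm eM)\le ns\le\min(M,n)/C_1$. Then*
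$$\inf\{T_\epsilon(\hat f):S(\hat f)\le s\}\asymp\frac{\log\{\mathrm eM/(ns)\}}{n(\epsilon+\sqrt s)} .$$

**Remark 5.** Take $\epsilon=0$ and $s=C_2\log(\mathrm eM)/n$ for any fixed $C_2\ge C_1$. The conditions hold once $M$ and $n/\log M$ are large enough. Among aggregates that satisfy (1), the best remainder at the constant $\kappa$ is therefore of order $\{(\log M)/n\}^{1/2}$, with implied constants that also depend on $C_2$. For a large fixed $M$, insisting on (1) in this form changes the rate from $n^{-1}$ to $n^{-1/2}$.

## Appendix: Proofs

Replacing $(Y,f_j,\tau)$ by $(-Y,-f_j,1-\tau)$ if necessary, we assume $\tau>1/2$. Put $a=1-\tau$, so that $\beta=\tau-a$ and $4\kappa a\tau=1$. Let
$$\psi_\tau(u)=\Psi_\tau'(u)/2=\tau u_+-(1-\tau)u_- .$$
For $0\le\delta\le\beta/2$ we have $\psi_{\tau-\delta}(u)=\psi_\tau(u)-\delta|u|$, and the slopes of this function lie in $[a,1]$. In particular,
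$$\Psi_\tau(y-f)-\Psi_\tau(y-g)\ge-2\psi_\tau(y-g)(f-g)+a(f-g)^2,\tag{5}$$
which gives $R(f)-R(e_\tau)\ge a\|f-e_\tau\|^2$. Condition (A2) implies $\mathbb E(Y^2\mid\mathbf X)\le3$.

The first lemma shows that shifting the level creates a negative quadratic term of order $\delta$ at a cost of order $\delta^2$.

**Lemma 1.** *Let $Y$ be a random variable with $\mathbb EY^2\le3$ and $\tau$th expectile $e_\tau\in[-1,1]$. For $f,g\in[-1,1]$, $0\le\delta\le\beta/2$ and $-\beta\delta/32\le\epsilon\le1$,*
$$(g-e_\tau)^2-(\kappa+\epsilon)(f-e_\tau)^2\le4\kappa(f-g)\,\mathbb E\psi_{\tau-\delta}(Y-g)-c(\delta+\epsilon_+)(f-g)^2+C\delta^2 .$$

*Proof.* Put $u=g-e_\tau$, $v=f-e_\tau$ and $m=\mathbb E|Y-g|$. Note that $m\le3$ and $\mathbb E(Y-e_\tau)^2\le9$.

The function $x\mapsto\mathbb E\psi_\tau(Y-x)$ vanishes at $e_\tau$ and has derivative $-\{a+\beta\,\mathbb P(Y>x)\}$ almost everywhere. Hence $\mathbb E\psi_\tau(Y-g)=-wu$ with $w=a+\beta p$, where $p$ is the average of $\mathbb P(Y>x)$ over $x$ between $e_\tau$ and $g$. If $u=0$, set $p=1/2$.

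Let $z=v-2wu$ and $q=(w-a)(\tau-w)$. Expanding and using $a+\tau=4\kappa a\tau=1$ gives
$$u^2-\kappa v^2=4\kappa wu(u-v)-\kappa z^2-4\kappa qu^2 .\tag{6}$$
Since $f-g=z+(2w-1)u$, we also have
$$wu(u-v)=(f-g)\,\mathbb E\psi_{\tau-\delta}(Y-g)+\delta mz+\delta m(2w-1)u .\tag{7}$$

We claim that
$$\delta m(2w-1)u-qu^2\le-\tfrac12a\beta\delta u^2+C\delta^2 .\tag{8}$$
This is trivial for $u=0$. Otherwise put $\pi=p$ if $u<0$ and $\pi=1-p$ if $u>0$. Then
$$(2w-1)u=\beta(1-2\pi)|u|,\qquad q=\beta^2\pi(1-\pi).$$
If $\pi\ge3/4$, then (8) follows from $m\ge|\mathbb E\psi_\tau(Y-g)|\ge a|u|$.

Suppose that $\pi<3/4$, and let $m_0=\mathbb E|Y-e_\tau|$. The expectile equation gives $\mathbb E(Y-e_\tau)_+=am_0$ and $\mathbb E(Y-e_\tau)_-=\tau m_0$. We have $\mathbb P(Y>e_\tau)\le\pi$ when $u<0$, and $\mathbb P(Y<e_\tau)\le\pi$ when $u>0$. In either case the Cauchy–Schwarz inequality gives $m_0\le3\sqrt\pi/a$.

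Next, $(1-\pi)|u|$ equals $\int_g^{e_\tau}\mathbb P(Y\le x)\,\mathrm dx$ when $u<0$, and $\int_{e_\tau}^g\mathbb P(Y>x)\,\mathrm dx$ when $u>0$. Both integrals are at most $m_0$. Thus $|u|\le4m_0$ and $m\le5m_0$. It follows that
$$\delta m(2w-1)u+\tfrac12a\beta\delta u^2-qu^2\le C\delta\sqrt\pi\,|u|-\tfrac14\beta^2\pi u^2\lesssim\delta^2,$$
which proves (8).

Now combine (6)–(8), using $4\kappa\delta mz\le\kappa z^2/2+72\kappa\delta^2$, $\kappa\ge1$ and $4\kappa a\ge1$. We obtain
$$u^2-(\kappa+\epsilon)v^2\le4\kappa(f-g)\,\mathbb E\psi_{\tau-\delta}(Y-g)+C\delta^2-V,$$
where $V=z^2/2+\beta\delta u^2/2+\epsilon v^2$. Since $v^2\le2z^2+8u^2$ and $\epsilon_-\le\beta\delta/32$,
$$V\ge z^2/4+\beta\delta u^2/4+\epsilon_+v^2 .$$
Finally, $|f-g|\le|z|+|u|$ and $|u|\le(|v|+|z|)/(2a)$. Therefore $(f-g)^2\lesssim\min(z^2+u^2,z^2+v^2)$, and $V\gtrsim(\delta+\epsilon_+)(f-g)^2$. □

The second lemma bounds an empirical process with a negative offset, in the spirit of Liang, Rakhlin and Sridharan (2015). Its proof is a Poisson version of Maurey's sampling argument (Pisier, 1981). See Lecué (2013) and Bellec (2019) for related bounds on localized convex hulls.

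**Lemma 2.** *Assume (A2). Let $u_1,\dots,u_M$ be fixed functions bounded in absolute value by $2$. Put $u_\theta=\sum_i\theta_iu_i$, $d_i=\|u_i\|$ and $D(\theta)=\sum_i\theta_id_i$. Let $\phi_\theta$, $\theta\in\Theta$, be integrable functions with*
$$|\phi_\theta(\mathbf x,y)-\phi_{\theta'}(\mathbf x,y)|\le7(1+|y|)\,|u_\theta(\mathbf x)-u_{\theta'}(\mathbf x)| .$$
*There is $A$, depending only on $\tau$, such that for either choice of $(k,t)$ in Theorem 1,*
$$\mathbb E\sup_{\theta\in\Theta}\Big\{(P-P_n)\phi_\theta-\frac a2\|u_\theta\|^2-tD(\theta)\Big\}\le\frac{Ck}n .$$

*Proof.* Let $\sigma_1,\dots,\sigma_n$ be independent symmetric signs. We use the following contraction inequality (Meir and Zhang, 2003, Lemma 5). If $|F_l(\theta)-F_l(\theta')|\le|G_l(\theta)-G_l(\theta')|$ for all $l,\theta,\theta'$, then for any function $\Gamma$,
$$\mathbb E_\sigma\sup_\theta\Big\{\sum_l\sigma_lF_l(\theta)-\Gamma(\theta)\Big\}\le\mathbb E_\sigma\sup_\theta\Big\{\sum_l\sigma_lG_l(\theta)-\Gamma(\theta)\Big\}.$$
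Our offset is deterministic, so symmetrization lets us replace $(P-P_n)\phi_\theta$ by $2n^{-1}\sum_l\sigma_l\phi_\theta(\mathbf X_l,Y_l)$. Contraction then lets us replace this by $\Xi(u_\theta)$, where
$$\Xi(u)=\frac1n\sum_{l=1}^n\xi_lu(\mathbf X_l),\qquad\xi_l=14\sigma_l(1+|Y_l|).$$

Suppose first that $t=0$. Let $\{\varphi_r\}$ be an orthonormal basis of the span of the $u_i$. The supremum is almost surely at most $(2a)^{-1}\sum_r\Xi(\varphi_r)^2$, whose mean is at most $CM/n$.

For the other choice, put $\ell=\log(\mathrm eM/k)\in[1,k]$, $t_1=(\ell/n)^{1/2}$ and $q_i=t_1/(t_1+d_i)$. By (A2), there are absolute constants $c_0,C_0$ such that $\mathbb E\{\exp(\mu\xi_l)\mid\mathbf X_l\}\le1+C_0\mu^2$ for $|\mu|\le c_0$. Hence, for $\mu>0$ with $\mu\|u\|_\infty\le c_0$,
$$\mathbb E\exp\{n\mu\,\Xi(u)\}\le\exp(C_0n\mu^2\|u\|^2).\tag{9}$$

For $\nu\in\{0,1,2,\dots\}^M$, define $|\nu|=\sum_i\nu_i$ and
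$$v_\nu=\sum_i\nu_iq_iu_i,\qquad b_\nu=1+\sum_i\nu_iq_i,\qquad\pi_\nu=(1-\mathrm e^{-\ell})^M\mathrm e^{-\ell|\nu|}.$$
The weights $\pi_\nu$ sum to one. Since $M\mathrm e^{-\ell}=k/\mathrm e$, they satisfy $\log(1/\pi_\nu)\le\ell|\nu|+k$. Let $\mu_0=\min\{c_0/2,a/(2C_0)\}$ and
$$W=\sum_\nu\pi_\nu\exp\Big[\frac{n\mu_0}{b_\nu}\Big\{\Xi(v_\nu)-\frac a2\|v_\nu\|^2\Big\}\Big].$$
As $\|v_\nu\|_\infty\le2b_\nu$, inequality (9) gives $\mathbb EW\le1$. Bounding each summand by $W$ and using $\log W\le W$, we have for all $\nu$ simultaneously
$$\Xi(v_\nu)-\frac a2\|v_\nu\|^2\le\frac{b_\nu(\ell|\nu|+k+W)}{n\mu_0}.\tag{10}$$

Fix the data, the signs and $\theta$. Let the $\nu_i$ be independent Poisson variables with means $\theta_i/q_i$. Then
$$\mathbb E_\nu v_\nu=u_\theta,\qquad\mathbb E_\nu\|v_\nu\|^2=\|u_\theta\|^2+\sum_i\theta_iq_id_i^2\le\|u_\theta\|^2+t_1D(\theta).$$
Also $\mathbb E_\nu b_\nu=2$, $\mathbb E_\nu|\nu|=1+D(\theta)/t_1$ and $\operatorname{cov}(b_\nu,|\nu|)=1$. Averaging (10) over $\nu$ yields
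$$\Xi(u_\theta)-\frac a2\|u_\theta\|^2\le\Big(\frac a2+\frac2{\mu_0}\Big)t_1D(\theta)+\frac{3\ell+2k+2W}{n\mu_0}.$$
This holds for every $\theta$, so the lemma follows with $A=a/2+2/\mu_0$. □

The third lemma says that the aggregate nearly satisfies the population first-order condition in the direction of each candidate.

**Lemma 3.** *Assume (A1) and (A2), and let $k,t,\delta$ be as in Theorem 1. Write $\hat f=\hat f_{\delta,t}$, $\psi=\psi_{\tau-\delta}$ and $H_j=P\{\psi(Y-\hat f)(f_j-\hat f)\}$. Then, for every $j$,*
$$\mathbb EH_j\le2t\,\mathbb E\|f_j-\hat f\|+Ck/n .$$

*Proof.* For $\gamma\in[0,1]$, the triangle inequality gives
$$\Omega_n((1-\gamma)\hat\theta+\gamma\theta)\le(1-\gamma)\Omega_n(\hat\theta)+\gamma\Omega_n(\theta)+2\gamma(1-\gamma)\|f_\theta-\hat f\|_n .$$
Compare the values of (3) at $\hat\theta$ and at $(1-\gamma)\hat\theta+\gamma\theta$, divide by $\gamma$, and let $\gamma\downarrow0$. For every $\theta\in\Theta$ we obtain
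$$P_n\{\psi(Y-\hat f)(f_\theta-\hat f)\}\le t\{\Omega_n(\theta)-\Omega_n(\hat\theta)+2\|f_\theta-\hat f\|_n\}.\tag{11}$$
Let $\theta^*$ minimize the population version of (3), in which $\Omega(\theta)=\sum_i\theta_i\|f_i-f_\theta\|$. The function $g=f_{\theta^*}$ is deterministic, and the same argument gives
$$P\{\psi(Y-g)(f_\theta-g)\}\le t\{\Omega(\theta)-\Omega(\theta^*)+2\|f_\theta-g\|\}.\tag{12}$$

Use the notation of Lemma 2 with $u_i=f_i-g$, and put
$$u=\hat f-g,\qquad U=\|u\|+\|u\|_n,\qquad\Delta=\max_i\big|\|u_i\|_n-d_i\big| .$$
By Bernstein's inequality, $|\|u_i\|_n^2-d_i^2|\le d_i(8x/n)^{1/2}+4x/n$ with probability at least $1-2\mathrm e^{-x}$. On this event $|\|u_i\|_n-d_i|\le7(x/n)^{1/2}$, as one sees by treating $d_i^2\ge x/n$ and $d_i^2<x/n$ separately. A union bound gives $\mathbb E\Delta\lesssim\{\log(\mathrm eM)/n\}^{1/2}$. The triangle inequality also gives
$$|\Omega(\hat\theta)-D(\hat\theta)|\le\|u\|,\quad|\Omega_n(\hat\theta)-D(\hat\theta)|\le\|u\|_n+\Delta,\quad|\Omega_n(\theta^*)-\Omega(\theta^*)|\le\Delta .\tag{13}$$

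Add (11) at $\theta=\theta^*$ to (12) at $\theta=\hat\theta$. By (13),
$$P\{\psi(Y-g)u\}-P_n\{\psi(Y-\hat f)u\}\le t(3U+2\Delta).$$
Twice the left side equals
$$(P+P_n)[\{\psi(Y-g)-\psi(Y-\hat f)\}u]-(P-P_n)\phi^{(0)}_{\hat\theta},$$
where $\phi^{(0)}_\theta=-\{\psi(Y-g)+\psi(Y-f_\theta)\}u_\theta$. Since the slopes of $\psi$ are at least $a$,
$$0\le(P-P_n)\phi^{(0)}_{\hat\theta}-a(\|u\|^2+\|u\|_n^2)+6tU+4t\Delta .\tag{14}$$

Next define
$$\phi^{(1)}_\theta=\psi(Y-f_\theta)(f_j-f_\theta)-\psi(Y-g)(f_j-g),\qquad\zeta=(P-P_n)\{\psi(Y-g)(f_j-g)\}.$$
Apply (11) at the $j$th vertex, where $\Omega_n$ vanishes. Using (13) and $\|f_j-\hat f\|_n\le\|f_j-\hat f\|+U+\Delta$, we get
$$H_j\le2t\|f_j-\hat f\|-tD(\hat\theta)+3tU+3t\Delta+(P-P_n)\phi^{(1)}_{\hat\theta}+\zeta .\tag{15}$$
Let $\phi_\theta=\phi_\theta^{(0)}+\phi_\theta^{(1)}$. Add (14) to (15), and use $9tU-\frac a2(\|u\|^2+\|u\|_n^2)\le81t^2/a$. This gives
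$$H_j\le2t\|f_j-\hat f\|+\Big\{(P-P_n)\phi_{\hat\theta}-\frac a2\|u\|^2-tD(\hat\theta)\Big\}+\frac{81t^2}a+7t\Delta+\zeta .$$

The function $\psi$ is $1$-Lipschitz, $|\psi(y-f_\theta)|\le1+|y|$, and $|u_\theta|$ and $|f_j-f_\theta|$ are at most $2$. So $\phi_\theta$ satisfies the condition of Lemma 2, and the term in braces has mean at most $Ck/n$. Finally, $\mathbb E\zeta=0$ and $t^2+t\,\mathbb E\Delta\lesssim\log(\mathrm eM)/n\le k/n$. □

*Proof of Theorem 1.* Fix $j$ and let $d=\|f_j-\hat f\|$. Apply Lemma 1 to the conditional law of $Y$ given $\mathbf X=\mathbf x$, with $f=f_j(\mathbf x)$ and $g=\hat f(\mathbf x)$. Integrating and using Lemma 3, we obtain
$$\mathbb E\|\hat f-e_\tau\|^2-(\kappa+\epsilon)\|f_j-e_\tau\|^2\le\mathbb E\{8\kappa td-c(\delta+\epsilon_+)d^2\}+C(k/n+\delta^2).$$
Maximizing over $d\ge0$ gives the bound on $T_\epsilon$.

By (5), $R(\hat f)-R(f_j)\le2H_j+6\delta d-ad^2$. Lemma 3 then gives
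$$\mathbb ER(\hat f)-R(f_j)\le\mathbb E\{(4t+6\delta)d-ad^2\}+Ck/n\lesssim t^2+\delta^2+k/n .$$
Since $t^2\lesssim k/n$, the bound on $S$ follows. □

The last lemma analyzes the example of Section 3.1. It uses three known devices: a birthday argument, as in Bousquet, Kane and Moran (2019); the second moment of a mixture likelihood ratio (Ingster and Suslina, 2003); and the change of measure behind constrained risk inequalities (Brown and Low, 1996).

**Lemma 4.** *In the example, suppose that $n\kappa\alpha h^2\le\log(\mathrm eN)$. For each $i$ and every nonnegative statistic $V$,*
$$\frac1N\sum_{j=1}^N\mathbb E_{Q_{ij}}V\le2(\mathbb E_{P_0}V^2)^{1/2}.\tag{16}$$
*Moreover, let $\hat f$ be any aggregate, applied to the candidates of the example, and put $s_0=\mathbb E_{P_0}\|\hat f\|^2$. For every $\epsilon\ge-\kappa$ we have $S(\hat f)\ge as_0$, $T_\epsilon(\hat f)\ge s_0$ and*
$$T_\epsilon(\hat f)\ge\frac\alpha2\Big\{(\kappa+\epsilon)\beta h-\frac\epsilon\kappa\Big\}-4\Big(\frac{\alpha s_0}J\Big)^{1/2}.\tag{17}$$

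*Proof.* For one observation, the likelihood ratio of $Q_{ij}$ to $P_0$ is
$$L_{ij}=1-hr_{ij}(X)\frac Y{1-\beta Y}.$$
Under $P_0$, the variable $Y/(1-\beta Y)$ is independent of $X$, with mean $0$ and variance $\kappa$. Hence $\mathbb E_{P_0}L_{ij}L_{ij'}=1+\kappa\alpha h^2I(j=j')$. The likelihood ratio of $N^{-1}\sum_jQ_{ij}^n$ to $P_0^n$ therefore has second moment at most
$$1+N^{-1}(1+\kappa\alpha h^2)^n\le1+\mathrm e<4 .$$
The Cauchy–Schwarz inequality gives (16). The bounds $S\ge as_0$ and $T_\epsilon\ge s_0$ hold because $e_\tau=0$ is a candidate under $P_0$.

Under $P_{ij,\omega}$, the expectile function equals $\omega$ on $B_{ij}^+$ and vanishes outside $B_i$. By (4), it lies in $[0,\kappa h]$ on the rest of $B_i$. Since $h\le\beta/\kappa^2$,
$$\mathbb E_\omega\|f_{ij}-e_\tau\|^2\le\frac\alpha2(1-\beta^2-2\beta h+\kappa^2h^2)\le\frac\alpha2\Big(\frac1\kappa-\beta h\Big).\tag{18}$$

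Let $\bar f$ be $\hat f$ truncated to $[-1,1]$. Truncation increases neither $|\hat f-e_\tau|$ nor $|\hat f|$. Divide $B_{ij}^+$ into $L$ cells of equal mass, and let $X_0$ be an independent test point. With probability at least $1-(n+1)^2/L$, no two of $X_0,\dots,X_n$ fall in the same cell.

Condition on such covariates, with $X_0\in B_{ij}^+$, and average over $\omega$. The responses then have their conditional law under $Q_{ij}^n$, and $\omega(X_0)$ is independent of them. Moreover, $\{\bar f(X_0)-\omega(X_0)\}^2\ge1-2|\bar f(X_0)|$, and the right side is bounded. Thus, as $L\to\infty$,
$$\mathbb E_\omega\mathbb E_{P_{ij,\omega}}\|\hat f-e_\tau\|^2\ge\frac\alpha2-2\,\mathbb E_{Q_{ij}}\int_{B_i}|\hat f|-o(1).\tag{19}$$
By (16) and the Cauchy–Schwarz inequality,
$$\frac1{JN}\sum_{i,j}\mathbb E_{Q_{ij}}\int_{B_i}|\hat f|\le\frac2J\sum_i\Big(\alpha\,\mathbb E_{P_0}\int_{B_i}\hat f^2\Big)^{1/2}\le2\Big(\frac{\alpha s_0}J\Big)^{1/2}.$$
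Every $P_{ij,\omega}$ satisfies (A1) and (A2). Subtract $\kappa+\epsilon$ times (18) from (19), average over $i$ and $j$, and let $L\to\infty$. This proves (17). □

*Proof of Theorem 2.* (a) Take $J=1$, $\alpha=1$, $N=M-1$ and $h^2=\min\{h_0^2,\log(\mathrm eN)/(\kappa n)\}$. For this step only, let the candidates be zero and the expectile functions of the laws $Q_{1j}$. By (4), each of the latter has norm at least $h/2$.

Let $s^*$ be the largest value of $\mathbb E\|\hat f-e_\tau\|^2$ under $P_0,Q_{11},\dots,Q_{1N}$. The triangle inequality and (16) give
$$\frac h2\le\frac1N\sum_j\mathbb E_{Q_{1j}}\big(\|\hat f-e_\tau\|+\|\hat f\|\big)\le3\sqrt{s^*}.$$
The true expectile function is a candidate under each of these laws, so $T_\epsilon\ge s^*$ and $S\ge as^*$. This gives the terms of order $\min\{1,\log(\mathrm eM)/n\}$.

If $\epsilon<0$, apply (17) with $J=N=1$, $\alpha=1$ and $h=0$. Since $s_0\le T_\epsilon$, we get $T_\epsilon+4T_\epsilon^{1/2}\ge|\epsilon|/(2\kappa)$. As $|\epsilon|\le\kappa$, this implies $T_\epsilon\ge\epsilon^2/(100\kappa^2)$.

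(b) If $\epsilon>\beta h_0/2$, the second alternative follows from (a). Otherwise let $\ell=\log(\mathrm eM/k)\in[1,k]$, and choose
$$J=\min\{\lfloor k/\ell\rfloor,M-1\},\qquad N=\lfloor(M-1)/J\rfloor .$$
Then $k/(2\ell)\le J\le k/\ell$ and $N\ge\max\{1,M/(4k)\}$. Consequently $\ell\le3\log(\mathrm eN)$. With $c_1=\min\{h_0^2,1/(3\kappa)\}$, set
$$h=\max\Big\{\frac{2\epsilon}\beta,\ h_0\sqrt{\frac kn}\Big\},\qquad\alpha=\frac{c_1\ell}{nh^2}.$$
These choices satisfy $h\le h_0$, $J\alpha\le1$ and $n\kappa\alpha h^2\le\log(\mathrm eN)$. Since $\epsilon\le\beta h/2$ and $\kappa\ge1$, inequality (17) gives
$$T_\epsilon\ge\alpha\beta h/4-4(\alpha s_0/J)^{1/2}.$$
If $s_0\ge\beta^2J\alpha h^2/1024$, then $s_0\gtrsim k/n$, and the first alternative holds by Lemma 4. Otherwise
$$T_\epsilon\ge\frac{\alpha\beta h}8=\frac{c_1\beta\ell}{8nh}\gtrsim\frac\ell{n(\epsilon+\sqrt{k/n})}.\qquad\square$$

*Proof of Theorem 3.* First let $0\le\epsilon\le1$, and put
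$$G(k)=\frac{\log(\mathrm eM/k)}{\epsilon+\sqrt{k/n}},\qquad G_1(k)=\sqrt{\frac nk}\,\log\Big(\mathrm e+\frac Mk\Big),\qquad G_2(k)=\frac1\epsilon\log\Big(\mathrm e+\frac Mk\Big).$$
For $0<k\le M$ we have $G(k)\asymp\min\{G_1(k),G_2(k)\}$. Define
$$L_1=\log(\mathrm e+Mn^{-1/3}),\qquad k_1=n^{1/3}L_1^{2/3},\qquad k_2=\epsilon^{-1}\log(\mathrm e+M\epsilon),$$
and $k_*=\min(k_1,k_2)$. When $\epsilon=0$, omit $G_2$ and $k_2$. Then $n\rho_{n,M}(\epsilon)=\min(n,M,k_*)$.

If $x/\log(\mathrm e+x)\le y\le x$, then $\sqrt{\mathrm e+x}\le\mathrm e+y\le\mathrm e+x$. It follows that $G_i(k_i)\asymp k_i$ for $i=1,2$. Both $G_i$ are decreasing, so for $0<k\le M$,
$$G(k)\gtrsim k_*\quad\text{if }k\le k_*,\qquad\qquad G(k)\lesssim k_*\quad\text{if }k\ge k_* .\tag{20}$$

For the lower bound, take $k=\min(n,M,k_*)$. If $k<\log(\mathrm eM)$, Theorem 2(a) gives $T_\epsilon\gtrsim k/n$. Otherwise Theorem 2(b) and (20) give $nT_\epsilon\gtrsim\min\{k,G(k)\}\gtrsim k$.

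For the upper bound, any fixed candidate has $S,T_\epsilon\lesssim1$. Theorem 1 with $t=\delta=0$ gives $S,T_\epsilon\lesssim M/n$. It remains to treat the case $2k_*\le\min(n,M)$.

In this case $2k_*\ge\log(\mathrm eM)$. Indeed, Bernoulli's inequality gives $k_2\ge\log(1+M)\ge\frac12\log(\mathrm eM)$. If $k_*=k_1$, then $L_1\le n$, and so $\log(\mathrm eM)\le L_1+n^{1/3}\le2k_1$.

For $\log(\mathrm eM)\le k\le\min(n,M)$, Theorem 1 with $\delta=(\beta/2)\sqrt{k/n}$ gives
$$S\lesssim k/n,\qquad T_\epsilon\lesssim\{k+G(k)\}/n .\tag{21}$$
Taking $k=2k_*$ and using (20) completes the proof for $\epsilon\ge0$.

Now let $\epsilon<0$. The lower bound follows from Theorem 2(a) and $T_\epsilon\ge T_0$. If $32|\epsilon|/\beta>\beta/2$, the bound $T_\epsilon\le4$ for a fixed candidate suffices. Otherwise take the aggregate just chosen for $\epsilon=0$. If it is a fixed candidate, its bound is unchanged. If not, increase its shift to $\max(\delta,32|\epsilon|/\beta)$. Theorem 1 then applies, and its bound grows by at most $C\epsilon^2$. □

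*Proof of Theorem 4.* Choose $C_1\ge1$ larger than both the constant in the first bound of (21) and $1/c$, where $c$ is the constant of Theorem 2. Both $k=ns/C_1$ and $k=C_1ns$ lie in $[\log(\mathrm eM),\min(n,M)]$, and for both $G(k)\asymp G(ns)$.

With $k=ns/C_1$, inequality (21) gives an aggregate with $S\le s$ and $T_\epsilon\lesssim s+G(ns)/n$. Since $ns\le k_*$, inequality (20) gives $s\lesssim G(ns)/n$. This proves the upper bound.

With $k=C_1ns$, the first alternative of Theorem 2(b) is impossible for an aggregate with $S\le s$. The second gives $T_\epsilon\gtrsim G(ns)/n$. □
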